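# A Short Proof of the Pareto-Stationarity Bound for Federated In-Client Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-objective alignment, each client can choose its own objective weights by solving a regularized multiple-gradient descent (MGDA) subproblem. The finite-time guarantee for TFIRM, the actor–critic form of this scheme, was proved by tracking how far apart the weights of different clients can move. We give a proof that never compares the weights of two clients. Up to an $\mathcal O(1/t)$ perturbation at step $t$, TFIRM is local stochastic gradient ascent on one slowly changing scalar function, formed from the weights the clients held at the previous step. The usual smoothness argument controls the gradient of this function. Testing the MGDA subproblem against the uniform vector then relates that gradient to the Pareto-stationarity gap. The proof needs one elementary lemma, proved here, and the policy-gradient theorem. It recovers the original guarantee for all parameter values and sharpens it: the explicit dependence on the number of objectives disappears, and the whole disagreement term is replaced by $\zeta_{\rm het}^2\min\{1,1/\beta\}$.

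## 1 Introduction

Aligning a language model usually involves several rewards that pull in different directions. When the data are spread over clients, the FIRM method lets every client combine its objective gradients through a regularized MGDA step, so the server only has to average parameters. The main theorem of *Rethinking Multi-Objective Resolution in Federated LLM Alignment* (Anonymous, 2027, Theorems 4.5 and F.1), which we call the source paper, bounds the average Pareto-stationarity gap of its actor–critic variant, TFIRM.

The proof there is built around cross-client disagreement. It establishes Lipschitz stability of the regularized MGDA solution, unrolls a recursion for the weight difference of each pair of clients, and bounds the difference of their stochastic gradients through a seven-term decomposition. It also imports a mixing lemma and two critic lemmas. This raises a question: *Must the clients' weights be shown to agree before their average model can be shown to approach stationarity?*

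They need not. Whatever weights the clients hold, each client is ascending its own scalarized return, and federated averaging ascends the mean of these scalar functions. We use that mean as the potential.

This paper makes three contributions. 1) We prove the theorem with no stability estimate for MGDA, no recursion for weight differences, and no pairwise gradient estimate. 2) We obtain all sampling and critic estimates from one identity for the discounted occupancy measure, so no mixing constants appear. 3) We arrive at a stronger bound, in which sampling noise, critic error and local drift are never multiplied by $1/\beta$.

**Additional Related Work.** Appendix A credits the ideas we borrow and compares the two proofs.

## 2 Problem Formulation

There are $C$ clients and $M$ objectives. We write $\|\cdot\|$ for the Euclidean norm, $\Delta_M$ for the probability simplex, and $u=M^{-1}\mathbf 1$ for its center. Distributions on states are row vectors.

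**Definition 2.1 (Client environment).** The clients share finite state and action spaces, an initial distribution $\rho$, a discount $\gamma\in(0,1)$, and a policy class $\{\pi_\theta:\theta\in\mathbb R^n\}$. Client $c$ has its own transition kernel $P_c$ and rewards $r_c^1,\dots,r_c^M$.

Let $V_\theta^{j,c}$ be the discounted value function of $\pi_\theta$ for reward $r_c^j$, and let $P_{c,\theta}$ be the state transition matrix under $\pi_\theta$. The discounted occupancy measure $d_{c,\theta}=(1-\gamma)\sum_{k\ge0}\gamma^k\rho P_{c,\theta}^k$ satisfies

$$
d_{c,\theta}=(1-\gamma)\rho+\gamma\, d_{c,\theta}P_{c,\theta}. \tag{1}
$$

**Global Multi-Objective Problem.** Set $J^{j,c}(\theta)=\mathbb E_{s\sim\rho}V_\theta^{j,c}(s)$, $\mathbf J^c=(J^{1,c},\dots,J^{M,c})^\top$, and $\mathbf J=\frac1C\sum_c\mathbf J^c$. The $n\times M$ matrices $\nabla\mathbf J^c$ and $\nabla\mathbf J$ have the objective gradients as columns.

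**Definition 2.2 (Pareto-stationarity gap).** $\mathcal G(\theta)=\min_{\lambda\in\Delta_M}\|\nabla\mathbf J(\theta)\lambda\|^2$.

## 3 The TFIRM Algorithm

We restate Algorithm 2 of the source paper in the setting of its theorem: full participation, uniform aggregation, and smoothing rate $1/t$. Let $\psi_\theta(a|s)=\nabla_\theta\log\pi_\theta(a|s)$, and let $\phi$ be the critic's feature map. All clients start from the same parameter. At step $t=1,\dots,T$, client $c$ does the following.

1. **Critic.** It runs projected temporal-difference (TD) learning. This returns a state $s_1$ and vectors $w_t^{1,c},\dots,w_t^{M,c}$ whose norms are at most the projection radius $R_w$.

2. **Actor batch.** For $\ell=1,\dots,B$, it draws $a_\ell\sim\pi_{\theta_t^c}(\cdot|s_\ell)$ and $s_\ell^+\sim P_c(\cdot|s_\ell,a_\ell)$. With probability $\gamma$ it sets $s_{\ell+1}=s_\ell^+$, and otherwise it draws $s_{\ell+1}\sim\rho$.

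3. **Gradients.** It forms the matrix $A_t^c$ whose $j$-th column is
$$
\frac1B\sum_{\ell=1}^B\frac{\psi_{\theta_t^c}(a_\ell|s_\ell)}{1-\gamma}\Big(r_c^j(s_\ell,a_\ell)+\gamma\phi(s_\ell^+)^\top w_t^{j,c}-\phi(s_\ell)^\top w_t^{j,c}\Big). \tag{2}
$$

4. **Weights.** It computes
$$
\widehat\lambda_t^c=\arg\min_{\lambda\in\Delta_M}\Big\{\|A_t^c\lambda\|^2+\frac\beta2\|\lambda\|^2\Big\},\qquad
\lambda_t^c=\lambda_{t-1}^c+\frac1t\big(\widehat\lambda_t^c-\lambda_{t-1}^c\big). \tag{3}
$$

5. **Update.** It sets $\theta_{t+1}^c=\theta_t^c+\alpha A_t^c\lambda_t^c$. If $K$ divides $t$, all client parameters are then replaced by their mean.

Since $\lambda_1^c=\widehat\lambda_1^c$, the initial weights do not affect the run, and we take $\lambda_0^c=u$. Write $\bar\theta_t=\frac1C\sum_c\theta_t^c$ and $\bar\lambda_t=\frac1C\sum_c\lambda_t^c$.

Let $\mathcal F_t$ contain everything generated before the actor batches of step $t$, including that step's critic outputs. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. As in the source paper, the clients draw their batches independently given $\mathcal F_t$.

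## 4 Theoretical Analysis

### 4.1 Setup and Assumptions

The following conditions are contained in Assumptions 4.1–4.4 of the source paper.

**Assumption 4.1.** The policy is continuously differentiable in $\theta$, each $P_{c,\theta}$ is irreducible and aperiodic, and all rewards lie in $[0,r_{\max}]$.

**Assumption 4.2 (Linear Critic).** We have $\|\phi(s)\|\le1$ for all $s$. For every $c$ and $\theta$, the symmetric part of $\mathbb E[(\gamma\phi(s')-\phi(s))\phi(s)^\top]$ is at most $-\lambda_AI$, where $(s,s')$ is a stationary transition of $P_{c,\theta}$ and $\lambda_A>0$.

**Assumption 4.3 (Score and Smoothness).** We have $\|\psi_\theta(a|s)\|\le C_\psi$, and each $\nabla J^{j,c}$ is $L_J$-Lipschitz.

**Assumption 4.4 (Heterogeneity).** For all $c$ and $\theta$, $\|\nabla\mathbf J^c(\theta)-\nabla\mathbf J(\theta)\|_F\le\zeta_{\rm het}$.

Ergodicity and $\lambda_A$ serve only to define the TD fixed points $w_\theta^{*,j,c}$ and the radius $R_w=2r_{\max}/\lambda_A$. The two critic errors are

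$$
\zeta_{\rm approx}=\sup_\theta\max_{j,c}\ \mathbb E_{s\sim d_{c,\theta}}\big|V_\theta^{j,c}(s)-\phi(s)^\top w_\theta^{*,j,c}\big|^2,
\qquad
e_t=\max_{j,c}\big\|w_t^{j,c}-w_{\theta_t^c}^{*,j,c}\big\|.
$$

As in the source paper's Theorem F.1, a bound on $\mathbb E e_t^2$ is a hypothesis.

**Theorem 4.5 (Finite-Time Bound for TFIRM).** *Under Assumptions 4.1–4.4, let $T\ge2$, $K,B\ge1$ and $\alpha,\beta>0$, and suppose that $\mathbb E e_t^2\le\varepsilon_{\rm critic}$ for all $t\le T$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\bar\theta_t)\le\mathcal O\Bigg(
\underbrace{\frac{\log T}{\alpha T}}_{\text{optimization}}
+\underbrace{\frac1{CB}+\frac1{B^2}}_{\text{sampling}}
+\underbrace{\zeta_{\rm approx}+\varepsilon_{\rm critic}}_{\text{critic}}
+\underbrace{\alpha^2K^2}_{\text{local drift}}
+\underbrace{\zeta_{\rm het}^2\min\Big\{1,\frac1\beta\Big\}}_{\text{heterogeneity}}\Bigg). \tag{4}
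$$

*The hidden constant depends only on $\gamma,r_{\max},C_\psi,L_J$ and $R_w$.*

Appendix C gives the proof, with explicit constants in (12).

**Corollary 4.6 (Main Theorem of the Source Paper).** *Under the same hypotheses, and with a hidden constant depending on the same parameters,*

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\bar\theta_t)\le\mathcal O\bigg(&\frac{\log T}{\alpha T}+\frac M{CB}+\frac M{B^2}+\zeta_{\rm approx}+\varepsilon_{\rm critic}+\alpha^2K^2\\
&+\frac{M^{3/2}}\beta\Big(\frac1{\sqrt B}+\alpha K+\sqrt{\zeta_{\rm approx}}+\sqrt{\varepsilon_{\rm critic}}+\zeta_{\rm het}\Big)\bigg).
\end{aligned}
$$

*Proof.* Every objective gradient has norm at most the constant $R$ in (6) below. Assumption 4.4 therefore also holds with $z=\min\{\zeta_{\rm het},2R\sqrt M\}$ in place of $\zeta_{\rm het}$. Apply Theorem 4.5 with $z$. The last term of (4) is then at most $z^2/\beta\le2R\sqrt M\,\zeta_{\rm het}/\beta$. Since $M\ge1$, the claim follows term by term. □

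**Interpretation of the Bound.** The first four groups in (4) are those of single-objective federated actor–critic. Choosing the weights locally adds only the last term, which vanishes when the clients have the same objectives.

**Remark 4.7 (Role of Regularization).** The minimization in (3) is used once, to obtain the factor $1/\beta$. With last term $\zeta_{\rm het}^2$, the bound holds for any rule that selects $\widehat\lambda_t^c\in\Delta_M$ from the data seen so far. This includes unregularized MGDA.

**Proof Sketch.** Consider $F_t=\frac1C\sum_c(\lambda_{t-1}^c)^\top\mathbf J^c$. Its gradient differs from a convex combination of the global objective gradients by a heterogeneity term times the distance of the weights from $u$ (Appendix C.1). Its weights are fixed before the batches are drawn and lie within $\mathcal O(1/t)$ of those actually used, so the averaged update is an ordinary noisy gradient of $F_t$ (Appendix C.2). Finally, $F_t$ changes by $\mathcal O(1/t)$ per step, so the ascent inequality telescopes at a logarithmic cost (Appendix C.3).

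## 5 Conclusion

Keeping each client's own lagged weights in the potential reduces the analysis of TFIRM to that of local stochastic gradient ascent. The disagreement estimates become unnecessary, and the resulting bound is stronger.

**Limitations.** Like the original theorem, ours concerns TFIRM with $1/t$ smoothing and assumes a given critic accuracy. The PPO implementation of FIRM has no such smoothing, so Remark 4.7 does not conflict with the reported empirical benefit of regularization. We do not claim that the dependence on $\beta$ is optimal.

## A Related Work

**1) Analyses of FIRM.** The closest works are the source paper and the preprint of Nourzad et al. (2025). The latter states a differently shaped bound and also argues through pairwise stability of regularized MGDA. We know of no other proof of the theorem. We keep the source paper's ascent inequality, its parameter-drift estimate, and its split of the sampling error into bias and variance. The other ingredients change as follows.

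| Source paper | This paper |
|---|---|
| Stability of the MGDA solution (Proposition D.2, Corollary D.3) | One comparison with $u$ |
| Pairwise weight recursion (Section F.2) | Not needed |
| Pairwise gradient estimate (Lemma F.6, Appendix G) | Not needed |
| Imported mixing and critic lemmas (D.4, F.3, F.4) and a sampling lemma (F.5) | Lemma B.1, proved from (1) |

**2) Stochastic Multi-Objective Optimization.** The idea that averaging the weights weakens their correlation with the current batch is due to S. Zhou et al. (2022). Our passage from $\lambda_t^c$ to $\lambda_{t-1}^c$ is an instance of it. T. Zhou et al. (2024) use weight averaging in actor–critic learning, and the telescoping of a slowly varying scalarization follows that line of work and the source paper. Chen (2026) sharpens the analysis of centralized stochastic MGDA by working with the gap instead of the continuity of the MGDA direction, which is similar in spirit to Appendix C.1. FedHV (Dehghanpour et al., 2026) builds delayed weights into its algorithm, with a single vector shared by all clients. What we add is the potential with client-specific weights and its comparison with the gap through (9).

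**3) Local SGD and Actor–Critic Theory.** Following the averaged iterate is standard for local SGD (Stich, 2019). Mini-batch covariance estimates under the reset kernel appear in Xu et al. (2020). The contraction in Lemma B.1 is Doeblin's classical argument.

## B Technical Foundations

### B.1 Policy Gradients and Their Bounds

We use one external result, the policy-gradient theorem (Sutton et al., 1999). For a finite discounted MDP and a differentiable policy, it states that

$$
\nabla J^{j,c}(\theta)=\frac1{1-\gamma}\,\mathbb E\Big[\psi_\theta(a|s)\big(r_c^j(s,a)+\gamma V_\theta^{j,c}(s^+)\big)\Big], \tag{5}
$$

where $s\sim d_{c,\theta}$, $a\sim\pi_\theta(\cdot|s)$ and $s^+\sim P_c(\cdot|s,a)$. Put

$$
V_{\max}=\frac{r_{\max}}{1-\gamma},\qquad R=\frac{C_\psi(V_{\max}+2R_w)}{1-\gamma}. \tag{6}
$$

All values and returns lie in $[0,V_{\max}]$. Each gradient (5) and each summand in (2) has norm at most $R$. By convexity, $\|\nabla\mathbf J^c(\theta)\lambda\|\le R$ and $\|A_t^c\lambda\|\le R$ for all $\lambda\in\Delta_M$.

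### B.2 A Single Actor Batch

**Lemma B.1 (Variance and Bias).** *Fix $t$ and $c$. Let $\lambda\in\Delta_M$ be $\mathcal F_t$-measurable, and set $h=A_t^c\lambda$. Then*

$$
\mathbb E_t\|h-\mathbb E_th\|^2\le\frac{12R^2}{(1-\gamma)B},
\qquad
\big\|\mathbb E_th-\nabla\mathbf J^c(\theta_t^c)\lambda\big\|\le b_t:=\frac{2R/B+C_\psi\sqrt{\zeta_{\rm approx}}+C_\psi e_t}{1-\gamma}.
$$

*Proof.* Condition on $\mathcal F_t$, and abbreviate $\theta=\theta_t^c$, $d=d_{c,\theta}$ and $P=P_{c,\theta}$. By (2), $h=\frac1B\sum_\ell X_\ell$, where $X_\ell=X(s_\ell,a_\ell,s_\ell^+)$ for a fixed function $X$ with $\|X\|\le R$. Let $m$ be the mean of $X$ under the distribution in (5).

*Sampling.* One step of the actor chain sends a state distribution $p$ to $p'=(1-\gamma)\rho+\gamma pP$. Subtracting (1) gives

$$
\|p'-d\|_1=\gamma\|(p-d)P\|_1\le\gamma\|p-d\|_1.
$$

Let $\mathcal H_k$ be generated by $\mathcal F_t$ and the first $k$ sampled triples. Given $\mathcal H_k$, the law of $s_{k+1}$ is within $\ell_1$-distance $2$ of $d$. Hence

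$$
\big\|\mathbb E[X_\ell-m\mid\mathcal H_k]\big\|\le2R\gamma^{\ell-k-1}\qquad(0\le k<\ell\le B). \tag{7}
$$

Taking $k=0$ and averaging over $\ell$ gives $\|\mathbb E_th-m\|\le\frac{2R}{(1-\gamma)B}$. For $1\le k<\ell$, conditioning on $\mathcal H_k$ gives $\mathbb E_t\langle X_k-m,X_\ell-m\rangle\le4R^2\gamma^{\ell-k-1}$. Expanding the square,

$$
\mathbb E_t\|h-\mathbb E_th\|^2\le\mathbb E_t\|h-m\|^2\le\frac{4R^2}B\Big(1+\frac2{1-\gamma}\Big)\le\frac{12R^2}{(1-\gamma)B}.
$$

*Critic.* It remains to bound $m-\nabla\mathbf J^c(\theta)\lambda$. This vector is linear in $\lambda$, so we may take $\lambda$ to be the $j$-th vertex of $\Delta_M$. Let $D(s)=\phi(s)^\top w_t^{j,c}-V_\theta^{j,c}(s)$. The baseline $\phi(s)^\top w_t^{j,c}$ contributes nothing to $m$, because $\sum_a\pi_\theta(a|s)\psi_\theta(a|s)=0$. In (5), the state $s^+$ has law $dP$, and $\gamma\,dP\le d$ entrywise by (1). Subtracting (5) from $m$ therefore gives

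$$
\|m-\nabla J^{j,c}(\theta)\|
=\frac{\gamma\,\big\|\mathbb E[\psi_\theta(a|s)D(s^+)]\big\|}{1-\gamma}
\le\frac{C_\psi\,\mathbb E_{s\sim d}|D(s)|}{1-\gamma}
\le\frac{C_\psi(\sqrt{\zeta_{\rm approx}}+e_t)}{1-\gamma}.
$$

The last step uses $|D(s)|\le|\phi(s)^\top w_\theta^{*,j,c}-V_\theta^{j,c}(s)|+e_t$ and Cauchy–Schwarz. Adding the bound on $\|\mathbb E_th-m\|$ finishes the proof. □

## C Main Proof

We now prove Theorem 4.5. If $\alpha>1/L_J$, then $\mathcal G\le R^2\le L_J^2R^2\alpha^2K^2$ everywhere, and (4) is immediate. Assume therefore that $\alpha\le1/L_J$. Define

$$
F_t(\theta)=\frac1C\sum_c(\lambda_{t-1}^c)^\top\mathbf J^c(\theta),\qquad
v_t=\nabla F_t(\bar\theta_t),\qquad
\bar g_t=\frac1C\sum_cA_t^c\lambda_t^c. \tag{8}
$$

On every sample path, $F_t$ is $L_J$-smooth and takes values in $[0,V_{\max}]$. Synchronization preserves the mean parameter, so $\bar\theta_{t+1}=\bar\theta_t+\alpha\bar g_t$ for every $t$.

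### C.1 Bounding the Gap by $v_t$

On the simplex, $\|\lambda-u\|^2=\|\lambda\|^2-\|u\|^2\le1$. Comparing the minimizer in (3) with $u$ thus gives

$$
\frac\beta2\|\widehat\lambda_t^c-u\|^2\le\|A_t^cu\|^2\le R^2 .
$$

Every $\lambda_t^c$ is a convex combination of $u$ and such minimizers, so $\|\lambda_t^c-u\|^2\le\omega:=\min\{1,2R^2/\beta\}$.

The matrices $\nabla\mathbf J^c-\nabla\mathbf J$ sum to zero over $c$. Therefore

$$
v_t-\nabla\mathbf J(\bar\theta_t)\bar\lambda_{t-1}
=\frac1C\sum_c\big(\nabla\mathbf J^c(\bar\theta_t)-\nabla\mathbf J(\bar\theta_t)\big)\big(\lambda_{t-1}^c-u\big). \tag{9}
$$

By Assumption 4.4, the right side has norm at most $\zeta_{\rm het}\sqrt\omega$. Since $\bar\lambda_{t-1}\in\Delta_M$,

$$
\mathcal G(\bar\theta_t)\le\|\nabla\mathbf J(\bar\theta_t)\bar\lambda_{t-1}\|^2\le2\|v_t\|^2+2\omega\zeta_{\rm het}^2. \tag{10}
$$

### C.2 Bounding the Update Error

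Let $h_t^c=A_t^c\lambda_{t-1}^c$. By (3), $\|A_t^c\lambda_t^c-h_t^c\|\le2R/t$. Lemma B.1 applies to $h_t^c$, because $\lambda_{t-1}^c$ is $\mathcal F_t$-measurable.

Each $\theta_t^c$, and hence also $\bar\theta_t$, lies within $\alpha KR$ of the most recent common parameter. Thus $\nabla\mathbf J^c(\theta_t^c)\lambda_{t-1}^c$ and $\nabla\mathbf J^c(\bar\theta_t)\lambda_{t-1}^c$ differ in norm by at most $2L_JR\alpha K$. The triangle inequality now gives

$$
\|\bar g_t-v_t\|\le\frac{2R}t+\Big\|\frac1C\sum_c\big(h_t^c-\mathbb E_th_t^c\big)\Big\|+b_t+2L_JR\alpha K.
$$

Given $\mathcal F_t$, the vectors in the sum are independent and centered. By Lemma B.1, their average has second moment at most $12R^2/((1-\gamma)CB)$. Apply $(\sum_{i=1}^kx_i)^2\le k\sum_ix_i^2$ to the four terms above and to the three terms of $b_t$. Taking expectations,

$$
\mathbb E\|\bar g_t-v_t\|^2\le\frac{16R^2}{t^2}+\mathcal E, \tag{11}
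$$

where

$$
\mathcal E=\frac{48R^2}{(1-\gamma)CB}+\frac{48R^2}{(1-\gamma)^2B^2}+\frac{12C_\psi^2(\zeta_{\rm approx}+\varepsilon_{\rm critic})}{(1-\gamma)^2}+16L_J^2R^2\alpha^2K^2 .
$$

### C.3 Final Convergence Rate

Smoothness and $\alpha L_J\le1$ give

$$
F_t(\bar\theta_{t+1})-F_t(\bar\theta_t)\ge\alpha\langle v_t,\bar g_t\rangle-\frac\alpha2\|\bar g_t\|^2=\frac\alpha2\Big(\|v_t\|^2-\|\bar g_t-v_t\|^2\Big).
$$

By (3), $F_t-F_{t+1}=\frac1{tC}\sum_c(\lambda_{t-1}^c-\widehat\lambda_t^c)^\top\mathbf J^c\le V_{\max}/t$ at every point. The left side above is therefore at most $F_{t+1}(\bar\theta_{t+1})-F_t(\bar\theta_t)+V_{\max}/t$. Summing over $t$,

$$
\sum_{t=1}^T\|v_t\|^2\le\frac{2V_{\max}(2+\log T)}\alpha+\sum_{t=1}^T\|\bar g_t-v_t\|^2 .
$$

Take expectations and use (10), (11) and $\sum_t t^{-2}\le2$ to obtain

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\bar\theta_t)\le\frac{4V_{\max}(2+\log T)}{\alpha T}+\frac{64R^2}T+2\mathcal E+2\zeta_{\rm het}^2\min\Big\{1,\frac{2R^2}\beta\Big\}. \tag{12}
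$$

Since $T\ge2$ and $1/T\le1/(L_J\alpha T)$, the first two terms are $\mathcal O(\log T/(\alpha T))$. This proves (4). □
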